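# With Noise, Alternating Minimization Needs Polynomially Many Iterations to Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long Alternating Minimization (AM) runs on noisy mixture data. Ghosh and Ramchandran proved super-linear convergence for noiseless mixed linear regression. In their experiments the distance from the iterates to their limit decayed super-linearly under noise as well, and they left a proof open. We show that the opposite holds for the symmetric mixture when the sample size $n$ is proportional to the dimension. For small fixed noise, convergence is slower than any prescribed geometric rate. If the responses are recorded with finite precision, AM takes $n^{\Theta(1)}$ iterations to stop, even when started at the true parameter. The same polynomial bounds hold for the unmodified Lloyd algorithm on two well-separated Gaussians. We use no sample splitting.

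## 1 INTRODUCTION

Consider the observations
$$y_i=\eta_i\langle x_i,\theta^*\rangle+\sigma\nu_i,\qquad i=1,\dots,n, \tag{1}$$
with covariates $x_i\in\mathbb R^d$, an unknown unit vector $\theta^*$, hidden labels $\eta_i\in\{\pm1\}$ and noise $\nu_i$. This symmetric mixture is a standard test case for latent variable algorithms [BWY17]. So is the Gaussian mixture
$$x_i=\eta_i\mu+N(0,I_d),\qquad |\mu|=\Delta. \tag{2}$$
AM guesses the labels, refits by least squares, and repeats until no label changes. For (2), this is Lloyd's algorithm.

Yi et al (2014) [YCS14] proved linear convergence of AM for noiseless mixed regression, and Ghosh and Ramchandran (2020) [GR20] obtained a super-linear rate. Chandrasekher et al (2021) [CPT21] found the sharp exponent $3/2$ for real phase retrieval, down to the noise floor. All three use fresh samples in every iteration. For related results on EM, see [KHC20, LH24]. Lu and Zhou (2016) [LZ16] showed that Lloyd's algorithm attains an exponentially small clustering error in $O(\log n)$ iterations.

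These results bound the distance to the truth. Under noise they do not say when the algorithm stops. That depends on the *optimization error*, the distance from an iterate to the algorithm's own limit. Experiments in [GR20] suggested that this error also decays super-linearly.

Known lower bounds on the stopping time of Lloyd's algorithm use specially built point sets [AV06, Vat11], and its smoothed complexity is polynomial [AMR11]. At high noise and very high dimension it can stop at once [L+26]. We know of no earlier polynomial lower bound for well-separated mixtures. State evolution describes such algorithms without sample splitting [CCPV25], but does not by itself give long-time rates. The closest phenomena come from spin glasses. Power-law relaxation of parallel updates was observed numerically in [GDM87], related dynamics are studied in [EBKZ24], and the mechanism below is a form of the marginal stability reviewed in [MW15].

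**Our Contributions:**

- For (1) with small fixed noise, the optimization error of AM decays more slowly than any prescribed geometric rate (Theorem 1).
- With finite-precision responses, it decays at most polynomially, and AM stops after $n^{\Theta(1)}$ iterations (Theorem 2).
- The same holds for Lloyd's algorithm on (2), at every large fixed separation (Theorem 3).

### 1.1 Notations

For $u,v\in\mathbb R^n$, put $\langle u,v\rangle=n^{-1}\sum u_iv_i$, $\|u\|^2=\langle u,u\rangle$ and $\|u\|_1=n^{-1}\sum|u_i|$. In other spaces $|\cdot|$ is the Euclidean norm. The matrix $X$ has rows $x_i$, $h=d/n$, and $Z$ is a standard normal variable. Constants $C$ depend only on the sampling ratio $\alpha$ below. Constants $c>0$ may also depend on the other fixed parameters, such as $\sigma$ and $\Delta$. "Whp" means with probability at least $1-n^{-c}$ for large $n$.

## 2 AM FOR NOISY MIXTURES

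Let $b_i$ be $|y_i|$ rounded to the nearest multiple of $q$, where $q=0$ means no rounding.

**Algorithm 1 (AM for (1)).** For $t=0,1,\dots$, set
$$z_{t,i}=b_i\operatorname{sgn}\langle x_i,\theta_t\rangle,\qquad \theta_{t+1}=\operatorname{argmin}_\theta\|X\theta-z_t\|.$$
This is the algorithm of [GR20] with the regressors constrained to be $\pm\theta$. It is also the Gerchberg–Saxton method for real phase retrieval.

**Algorithm 2 (Lloyd's algorithm for (2)).** Given centers $c_t^\pm$, let $z_{t,i}=\pm1$ indicate the center nearer to $x_i$. Let $c_{t+1}^\pm$ be the two cluster means. We write $\theta_t=(c_t^+-c_t^-)/2$.

Both algorithms stop at $N=\min\{t\ge1:z_t=z_{t-1}\}$. We bound the optimization error and the step length together through
$$\mathsf{err}_t=\min\{|\theta_t-\theta_N|,\ |\theta_{t+1}-\theta_t|\}.$$

## 3 MAIN RESULTS

**Assumption 1.** We have $n=\lceil\alpha d\rceil$, with $\alpha$ fixed and $d\to\infty$. The samples are i.i.d. and the labels are uniform. In (1), $x_i\sim N(0,I_d)$, $\nu_i\sim N(0,1)$ and $\eta_i$ are independent. The initialization is independent of the data.

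**Theorem 1.** *Let $\alpha>2$, $\Lambda\ge1$ and $q=0$. There are $\sigma_0,r_0>0$ such that, for fixed $\sigma\in(0,\sigma_0]$ and $|\theta_0-\theta^*|\le r_0$, Algorithm 1 satisfies whp*
$$\mathsf{err}_t\ge ce^{-t/\Lambda}\qquad\text{for all }1\le t\le(\Lambda/25)\log n .$$

In the next two theorems, $c_*,C_*>0$ are universal constants.

**Theorem 2.** *Let $\alpha>2$. There are $\sigma_0,r_0>0$ such that, for fixed $\sigma\in(0,\sigma_0]$, $|\theta_0-\theta^*|\le r_0$ and $n^{-c_*}\le q\le\sigma/10$, Algorithm 1 satisfies whp*
$$n^{c_*}\le N\le n/q^2,\qquad \mathsf{err}_t\ge(t+\log n+1/q)^{-C_*}\quad\text{for all }1\le t\le n^{c_*}.$$

**Theorem 3.** *Let $\alpha>0$. There is $\Delta_0$ such that, for fixed $\Delta\ge\Delta_0$ and $|c_0^\pm\mp\mu|\le\Delta/10$, Algorithm 2 satisfies whp*
$$n^{c_*}\le N\le n,\qquad \mathsf{err}_t\ge(t+\log n)^{-C_*}\quad\text{for all }1\le t\le n^{c_*}.$$

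The slowdown has two causes.

1. The samples relabeled in one iteration move the margins of the others by nearly fresh Gaussians, with variance proportional to the relabeled weight. The margins are thus random walks, and the mass that crosses zero sets the next step size.
2. Labels are checked only once per iteration. Compared with continuous monitoring, this leaves extra samples near the boundary at every scale. The surplus keeps the relabeling alive.

## 4 INITIALIZATION

The theorems cover a start at the true parameters, or at any sufficiently accurate estimate from held-out data. The iterates stay near the truth throughout, so the delay is not an escape from a bad region. We have not optimized constants, and $n$ must be large in terms of $\sigma$ or $\Delta$. The results therefore do not contradict the finite experiments of [GR20].

## 5 PROOF OF THEOREM 1

We first write both algorithms as $z_{t,i}=b_i\operatorname{sgn}F_{t,i}$ and $F_{t+1}=F(z_t)$.

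For Algorithm 1, replacing $\nu_i$ by $\eta_i\nu_i$ lets us take $\eta_i=1$. Let $z_*$ be the vector of rounded responses and $K$ the projection onto the columns of $X$. Put $F_0=X\theta_0$, $F(z)=Kz$ and $\Phi(z)=\langle z,Kz\rangle$.

For Algorithm 2, put $b_i=1$ and $z_*=\eta$. Let $F_0$ be the vector of signed distances to the initial bisector. Let $\tilde X$ be the centered data matrix, $K=\tilde X\tilde X^\top/n$ and $m=\langle z,\mathbf 1\rangle$. The labels $z$ produce the centers $\bar x\pm\tilde X^\top z/(n(1\pm m))$. Comparing squared distances gives
$$F(z)=Kz+m\Phi(z)\mathbf 1,\qquad \Phi(z)=\frac{\langle z,Kz\rangle}{1-m^2}.$$
In both cases $F(z)$ is a positive multiple of $\nabla\Phi(z)$.

Sample $i$ *flips* at time $t$ if $z_{t,i}\ne z_{t-1,i}$. For a set $S$ of samples, put $\operatorname{fr}(S)=|S|/n$ and $\operatorname{wt}(S)=4n^{-1}\sum_Sb_i^2$. Define
$$r_t=z_t-z_{t-1},\qquad \varepsilon_t=\|r_t\|^2,\qquad \mathcal D_t=\operatorname{span}\{z_u-z_*:0\le u\le t\}.$$
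Thus $\varepsilon_t$ is the weight that flips at time $t$. Put $\gamma=\sqrt{h(1-h)}$ for Algorithm 1 and $\gamma=\sqrt h$ for Algorithm 2.

The lemmas are proved after the references. The first uses the conditioning technique of [Bol14, BM11] and its orthogonally invariant version [RSF19].

**Lemma 1.** *Fix a small $\rho>0$. Let $\sigma_0,r_0$ be small enough and $q\le\sigma/10$, or let $\Delta_0$ be large enough. For $\log n\le T\le n^{1/40}$, one can construct a filtration $(\mathfrak F_t)$, orthogonal vectors $e_0,\dots,e_T$ of norm $1$ or $0$, and a matrix $\Xi=(\kappa,G)$ with i.i.d. rows, with the following properties.*

*The matrix $\kappa$ has at most six columns, whose span contains $z_*$ and $F_0$. The matrix $G=(g_0,\dots,g_T)$ is standard Gaussian and independent of $\kappa$. The variables $\kappa,g_t,F_t$ are $\mathfrak F_t$-measurable, and $g_{t+1}$ is independent of $\mathfrak F_t$. Moreover,*
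$$F_t,\ e_t\in\mathcal L_t:=\operatorname{span}(\kappa,g_0,\dots,g_t)+\mathcal D_{t-1}.$$

*Write $Jf=(\langle f,e_j\rangle)_{j=0}^T$, and let $\Pi$ project onto the span of the $e_j$. Whp the following hold, where $0\le s<t$, $f=z_t-z_s$ and $W=\varepsilon_{s+1}+\dots+\varepsilon_t\ge n^{-1/10}$.*

*(a) We have $\sum_{u\ge1}\varepsilon_u\le\rho$ and $|\theta_{t+1}-\theta_{s+1}|\ge c\sqrt W$. Samples that flip more than once in $(s,t]$ contribute at most $W^{9/8}$ to $W$.*

*(b) Every row satisfies $|\Xi_i|\le T$. Each $v\in\mathcal L_T$ has a unique decomposition $v=\Xi A(v)+M(v)$ with $M(v)\in\mathcal D_{T-1}$, and $|A(v)|\le2\|v\|$, $\|M(v)\|\le4\|v\|$. The restriction of $e_0$ to the samples that ever flip has norm at most $\rho$.*

*(c) If $t<T$, then*
$$F_{t+1}-F_{s+1}=hf+\gamma GJf+\xi+\chi\mathbf 1,$$
*with $\|\xi\|+\|f-\Pi f\|\le W^{5/8}$ and $|\chi|\le\rho\sqrt W$. For Algorithm 1, $\chi=0$. For Algorithm 2, $\mathbf 1$ is a column of $\kappa$. If $s\ge1$ and all nonzero $b_i$ are at least $1/T$, then also*
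$$\|\xi\|+\|f-\Pi f\|+|\chi|\le T^4(\varepsilon_s+W).$$

*(d) There is a constant $c_1>0$ with the following property. If $0\le u<T$ and $\varepsilon_{u+1}\le c_1$, then $|A(F_{u+1})|\le1/c$, and the $G$-coordinates of $A(F_{u+1})$ are within $\rho\bar v$ of $(\bar v,0,\dots,0)$ for some $\bar v\ge c$.*

We call $M(v)$ the *memory* part of $v$. Part (d) is where noise is needed, since $\bar v\asymp\sigma$ in (1).

**A uniform law.** Given $\mathfrak F_p$, the points $(\Xi_i,z_{0,i},\dots,z_{p,i})$ are independent, and only their coordinates $g_{p+1,i},\dots,g_{T,i}$ are random. Intersections of at most $10T$ half-spaces in this space have VC dimension $O(T^2\log T)$. Apply symmetrization, Sauer's lemma and Hoeffding's inequality [Ver18]. Whp, for all $p\le T$ and every disjoint union of $O(T)$ such polyhedra, the fraction and the weight of the samples in it are within $n^{-1/3}$ of their conditional expectations. The same holds unconditionally for the rows $\Xi_i$. Since the bound is uniform, *we may treat the coefficients of these polyhedra as constants, even if they depend on the whole trajectory.* We work on this event and that of Lemma 1.

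**Lemma 2.** *For each $\Lambda\ge1$ there is $a_\Lambda\in(0,1)$ such that the following holds. Fix $\epsilon\in(0,1)$, and let $\rho$ be small in terms of $\alpha$ and $\epsilon$. Then $\varepsilon_1\ge c$. Suppose that $1\le t<T$, $\min_{u\le t}\varepsilon_u\ge n^{-1/10}$ and $\varepsilon_{t+1}\le c_1$. Let $E_{t+1}$ be the set of samples that first differ from $z_*$ at time $t+1$. Then*
$$\operatorname{wt}(E_{t+1})\ge c\varepsilon_t^{1+\epsilon}.$$
*If also $t\le\Lambda\log(1/\varepsilon_t)$, the exponent can be replaced by $1+\epsilon-a_\Lambda$.*

To prove Theorem 1, take $\epsilon=a_\Lambda/2$ and $T=\lceil\log^2n\rceil$. Let $c_2$ be a small constant. If $\varepsilon_t\le c_2e^{-t/\Lambda}$, Lemma 2 gives $\varepsilon_{t+1}\ge c\varepsilon_t^{1-\epsilon}\ge\varepsilon_t$. Otherwise it gives $\varepsilon_{t+1}\ge c\varepsilon_t^2\ge cc_2^2e^{-2t/\Lambda}$. By induction, $\varepsilon_t\ge ce^{-2t/\Lambda}\ge n^{-1/10}$ for $t\le(\Lambda/25)\log n$. Lemma 1(a) completes the proof. ∎

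## 6 PROOF OF THEOREMS 2 AND 3

We reduce both theorems to a statement about Gaussian walks. Start walks from a finite measure $u_0$ on $[0,\infty)$, with independent centered steps of variances $v_0,v_1,\dots$. Let $\mu_j$ be the mass that first becomes negative at step $j\ge1$. The lemma says that if $v_j\approx\mu_j$, the variances cannot fall quickly.

**Lemma 3.** *There is a universal $C_1$ such that, for large $T$ and $\delta_1=T^{-C_1}$, the following conditions cannot all hold:*

- *$m\le T$, and $u_0$ has mass at most $e^T$;*
- *$1\le v_0\le T$, $\ \delta_1\le v_j\le1$ for $1\le j<m$, and $v_m<\delta_1$;*
- *$v_j\ge v_{j-1}/T$ and $|\mu_j-v_j|\le\delta_1^2$ for $1\le j\le m$.*

Each flip has weight at least $4q^2/n$, or $4/n$ for Algorithm 2. So Lemma 1(a) gives the upper bounds on $N$.

For the lower bounds, let $C_2$ be a large universal constant and put
$$H=T^{C_2},\qquad w=H^{-120},\qquad w'=H^{12}w,\qquad \delta=T^{-C_1}w=:T^{-C_*}.$$
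Use Lemma 2 with $\epsilon=1/(2C_*)$. Suppose that $\log n\le T\le n^{1/(10C_*)}$ and that all nonzero $b_i$ are at least $1/T$. We prove that
$$\varepsilon_t\ge\delta\qquad\text{for all }t\le T. \tag{3}$$
A union bound over dyadic $T$ and Lemma 1(a) then give both theorems, with $c_*=1/(20C_*)$.

Write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le T^ky$ for a universal $k$ that does not depend on $C_2$. Note that $n^{-1/3}\le w^3$, and that on $\{b_i>0\}$ the quantities $\operatorname{fr}$ and $\operatorname{wt}$ agree up to such factors.

Suppose that $\tau\le T$ is the first time with $\varepsilon_\tau<\delta$. Lemma 2 gives $\varepsilon_{t+1}\ge\varepsilon_t/T$ for $t<\tau$. Let $p$ and $s$ be the last times before $\tau$ with $\varepsilon_p\ge w'$ and $\varepsilon_s\ge w$. Then
$$s\ge p+3,\qquad \sum_{t=p}^\tau\varepsilon_t\lesssim w',\qquad \sum_{t=s-2}^\tau\varepsilon_t\lesssim w.$$
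Put $\Theta_t=A(F_t)$.

**Step 1: a fresh direction raises all later fields.** Let $\varphi$ be the restriction of $r_{p+1}$ to $E_{p+1}$. By Lemma 2, $w'/T\le\|\varphi\|^2\le w'$. Since $\mathcal D_p$ vanishes on $E_{p+1}$, Lemma 1(b) gives
$$|\langle\varphi,e_j\rangle|\le2T\|\varphi\|_1\lesssim w'\qquad(j\le p+1).$$
Let $\mathbf m$ be $J\varphi$ with these coordinates set to zero. Take $p+2\le t\le\tau$ and $f=z_{t-1}-z_p$. By Lemma 1(a), $\langle\varphi,f\rangle\ge w'/(2T)$. By Lemma 1(c),
$$\mathbf m\cdot\Theta_t=\mathbf m\cdot(\Theta_t-\Theta_{p+1})=\gamma\langle\varphi,f\rangle+\tilde O(w'^{3/2}).$$
After normalizing $\mathbf m$ to unit length, we obtain
$$\mathbf m\cdot\Theta_{p+1}=0,\qquad \mathbf m\cdot\Theta_t\ge\frac{\gamma\sqrt{w'}}{3T}\quad(p+2\le t\le\tau). \tag{4}$$

**Step 2: the past does not single out the boundary samples.** Let $U$ be the set of samples with $b_i>0$ and no flip in $(p,s)$. Let $B=\{i\in U:|F_{s-1,i}|\le H\sqrt w\}$.

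For $f\in\mathcal D_t$, fix a representation $f=\sum_{u\le t}c_u(z_u-z_*)$ and put $f^\circ=\sum c_u(z_{\min(u,p)}-z_*)\in\mathcal D_p$. Then $f^\circ_i=f_i$ if $i$ has no flip in $(p,t]$. By induction on $t$, membership in $U$ is therefore equivalent to $b_i>0$ together with
$$\operatorname{sgn}\big(\Xi_i\cdot\Theta_t+M(F_t)^\circ_i\big)=\operatorname{sgn}z_{p,i}\qquad(p<t<s).$$

Condition on $\mathfrak F_p$ and hold all coefficients fixed. Translate $G_i$ by $k\lambda\operatorname{sgn}(z_{p,i})\mathbf m$, where $\lambda=6T/(\gamma H^5)$ and $k$ is an integer in $[1,1/(2T\lambda)]$. By (4), these translates of the event $\{i\in B\}$ are disjoint subsets of $\{i\in U\setminus B\}$. On $\{|G_i\cdot\mathbf m|\le T\}$, each translation changes the Gaussian density by a factor of at most $e$. Hence
$$\mathbb P(i\in B)\lesssim H^{-5}\,\mathbb P(i\in U\setminus B)+1/n.$$
Let $S=\{i:\max_l|f_{l,i}|\ge x\}$ for at most $T$ vectors $f_l\in\mathcal D_p$. The uniform law gives
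$$\operatorname{fr}(S\cap B)\lesssim H^{-5}\operatorname{fr}\big(S\cap (U\setminus B)\big)+w^3. \tag{5}$$

**Step 3: memory is negligible.** For $s\le t\le\tau$, apply Lemma 1(c) to $z_{t-1}-z_{s-2}$ and put $M_t=M(\xi)\in\mathcal D_{t-1}$. Then $\|M_t\|\lesssim w$. If $i$ has no flip in $[s-1,t)$, then
$$F_{t,i}-F_{s-1,i}=\gamma\sum_{u=s-1}^{t-1}G_i\cdot Jr_u+M_{t,i}+\tilde O(w), \tag{6}$$
and the sum is $\tilde O(\sqrt w)$. We discard three sets.

- $\mathcal X_1$ consists of the samples that flip more than once in $[p,\tau]$. Its weight is $\lesssim w'^{9/8}\le w/H$.
- $\mathcal X_2=\{\max_t|M_{t,i}|\ge H\sqrt w/2\}$. Its weight is $\lesssim w/H^2$ by Chebyshev's inequality.
- $\mathcal X_3=B\cap S$, where $S=\{\max_t|M^\circ_{t,i}|\ge\sqrt w/H\}$.

To bound $\mathcal X_3$, take $i\in S\cap(U\setminus B)$ and the first $t$ with $|M^\circ_{t,i}|\ge\sqrt w/H$. By (6) and induction, $i$ has no flip in $[s,t)$, so $M_{t,i}=M_{t,i}^\circ$. Chebyshev's inequality gives $\operatorname{fr}(S\cap(U\setminus B))\lesssim H^2w$, and (5) gives $\operatorname{wt}(\mathcal X_3)\lesssim w/H^3$.

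The union $\mathcal X$ of the three sets thus has weight $\lesssim w/H$. By (6), every sample that flips in $[s,\tau]$ lies in $B\cup\mathcal X$.

**Step 4: the increments are fresh.** Let $s\le t<\tau$ and $j\le s$. Write $e_j=\Xi A(e_j)+f$ with $f\in\mathcal D_{s-1}$. The first term contributes $\tilde O(w)$ to $\langle r_t,e_j\rangle$. We split the contribution of $f$ into three parts.

- The set $\mathcal X$ contributes $\tilde O(\sqrt{w/H})$, by Cauchy–Schwarz.
- The set $\{|f_i|>1/w\}$ has fraction at most $16w^2$ and contributes $\tilde O(w)$.
- The rest lies in $B$. Since $f=f^\circ$ on $U$, integrating (5) against $2x\,dx$ over $[0,1/w]$ gives $\|f\mathbf 1_{B\cap\{|f|\le1/w\}}\|^2\lesssim H^{-5}$.

Therefore $|\langle r_t,e_j\rangle|\lesssim\sqrt{w/H}$.

Set the coordinates $j\le s$ of $Jr_s,\dots,Jr_{\tau-1}$ to zero. By Lemma 1(c) and the bound on $\mathcal X_1$, the resulting Gram matrix is $\operatorname{diag}(\varepsilon_t)+\tilde O(w/H)$. Use polar decomposition and the inequality $\|P^{1/2}-Q^{1/2}\|_{op}\le\|P-Q\|_{op}^{1/2}$ for positive semidefinite matrices. This yields orthogonal vectors $a_t$, supported on $j>s$, with
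$$|a_t|^2=\varepsilon_t,\qquad |a_t-Jr_t|\lesssim\sqrt{w/H}.$$

**Step 5: reduction to Lemma 3.** Let $V$ consist of the samples of $U$ that do not flip at time $s$. For $i\in V$, define
$$Y_i(t)=|F_{s,i}|+\gamma\operatorname{sgn}(F_{s,i})\sum_{u=s}^{t-1}G_i\cdot a_u .$$
Given $\mathfrak F_s$ and with the $a_u$ held fixed, this is a Gaussian walk with step variances $\gamma^2\varepsilon_u$.

For $i\in(V\cap B)\setminus\mathcal X$, (6) shows that $Y_i(t)$ is within some $\beta\lesssim\sqrt{w/H}$ of $\operatorname{sgn}(F_{s,i})F_{t,i}$, up to and including the next flip of $i$. For $i\in V\setminus(B\cup\mathcal X)$, there is no flip and $Y_i$ stays above $H\sqrt w/4$. So outside $\mathcal X$, the flip time is the first time at which $Y_i<0$, unless $|Y_i(t)|\le\beta$ for some $t\in(s,\tau]$.

Each such $Y_i(t)$ has nonnegative mean and standard deviation at least $\gamma\sqrt w$. Treating separately means that exceed $T$ standard deviations, Mills' ratio gives
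$$\mathbb P(|Y_i(t)|\le\beta)\lesssim H^{-1/2}\,\mathbb P(Y_i(t)<-\beta)+1/n.$$
Samples with $Y_i(t)<-\beta$ flip in $(s,\tau]$ or lie in $\mathcal X$, so their weight is $\lesssim w$. By the uniform law, the ambiguous samples have weight $\lesssim wH^{-1/2}$.

Now put $m=\tau-s$ and $v_j=\varepsilon_{s+j}/w$. Let $u_0$ place mass $\operatorname{wt}(\{i\})/w$ at $|F_{s,i}|/(\gamma\sqrt w)$ for each $i\in V$. One more use of the uniform law gives $|\mu_j-v_j|\lesssim H^{-1/2}$. For large $C_2$ this is at most $T^{-2C_1}$, and all the conditions of Lemma 3 hold. This contradiction proves (3). ∎

## 7 CONCLUSION

In proportional dimension, AM can be statistically accurate and still need polynomially many iterations to settle its labels. Three questions remain open. First, we prove the polynomial bound for (1) only with rounding, which controls samples with very small responses. We expect it to hold for $q=0$. Second, our regression results do not cover AM with unconstrained regressors. Third, a heuristic expansion of the walk model suggests that $|\theta_t-\theta_N|\asymp t^{-1/2}$ and $N=n^{1/2+o(1)}$. We leave this as a conjecture.

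## SUPPLEMENTARY MATERIAL

### A.1 Proof of Lemma 1

For Algorithm 1, read $\Delta=1$ in the bounds below.

**Construction for Algorithm 1.** Let $\zeta=X\theta^*$ and $\zeta'=X\theta'$, where $\theta^*,\theta'$ are orthonormal and their span contains $\theta_0$. Put $\omega=(z_*-\zeta)/\sigma$, so that $|\omega_i-\nu_i|\le1/20$. Let $\kappa=(\zeta,\zeta',\omega)$.

We reveal $K$ on the queries $z_*,\ z_0-z_*,\ z_1-z_*,\dots$, numbered from $0$. We maintain an invariant subspace $\mathcal U$ on which $K$ is known, starting from $\operatorname{span}(\zeta,\zeta')$. On $\mathcal U^\perp$, $K$ is conditionally a uniformly distributed projection.

Let $e_j$ be the normalized component of query $j$ orthogonal to $\mathcal U$. Then
$$Ke_j=\beta_je_j+\sqrt{\beta_j(1-\beta_j)}\,e_j',$$
where $\beta_j$ is a beta variable with mean $h+O(T/n)$, and $e_j'$ is an independent uniform unit vector orthogonal to $\mathcal U$ and $e_j$. To obtain $g_j$, give $e_j'$ an independent chi-distributed length and add an independent standard Gaussian vector in $\mathcal U+\mathbb Re_j$. Then adjoin $e_j,e_j'$ to $\mathcal U$. If the query already lies in $\mathcal U$, set $e_j=0$, draw $g_j$ afresh, and omit $j$ from the sums below.

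Put $k_j=\sqrt{\beta_j}e_j+\sqrt{1-\beta_j}e_j'$. For $f$ in the span of the queries, $Kf$ equals the projection of $f$ onto $\operatorname{span}(\zeta,\zeta')$ plus $\sum_j\langle k_j,f\rangle k_j$.

**Construction for Algorithm 2.** Choose coordinates so that $\mu$ lies on the first axis and $c_0^\pm$ lie in the span of the first three. Let $\zeta_1,\zeta_2,\zeta_3$ be the corresponding noise columns, and let $X'$ be the remaining columns of $X$.

Orthonormalize the queries $\mathbf 1,\ \eta,\ z_0-\eta,\dots$ to get $e_{-1},e_0,e_1,\dots$, treating dependent queries as before. Reveal $X'^\top e_j$. Let $p_j$ be the unit vector along its component orthogonal to the earlier $p$'s, and reveal $k_j=X'p_j$. Conditionally, $k_j$ is the sum of two independent terms. One is $e_j/\sqrt n$ times a chi variable with $d-O(T)$ degrees of freedom. The other is a standard Gaussian vector orthogonal to $e_{-1},\dots,e_j$, which we complete to $g_j$.

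For $f$ in the span of the queries, $X'X'^\top f/n=\sum_j\langle k_j,f\rangle k_j$. Put $\kappa=(\zeta_1,\zeta_2,\zeta_3,\eta,\mathbf 1,g_{-1})$.

In both constructions, the statements on measurability and on $\mathcal L_t$ follow by induction. Whp $\|k_j-\sqrt he_j-\gamma h^{-1/2}g_j\|\le C\sqrt{T/n}$ for all $j$, and in the first construction $\|e'_j-g_j\|\le C\sqrt{T/n}$. Expanding the sums gives, for $f\in\mathcal D_{T-1}$,
$$\|Kf-hf-\gamma GJf\|+\|f-\Pi f\|\le C\Delta^2\big(|\Xi^\top f|/n+n^{-1/3}\|f\|\big). \tag{7}$$
The centering terms in Algorithm 2 obey this bound because $\mathbf 1$ and $XX^\top\mathbf 1$ lie in the span of $\kappa$.

**Sparse sets.** Put $\iota(S)=\sqrt{\operatorname{fr}(S)\log(e/\operatorname{fr}(S))}+n^{-1/3}$. Gaussian and beta concentration, with nets and a union bound over $S$ [Ver18], give whp $\max_i|\Xi_i|\le T$, $\|K\|_{op}\le C\Delta^2$, and
$$0.9|a|\le\|\Xi a\|\le1.1|a|,\quad \|\mathbf 1_S\Xi a\|\le C\iota(S)|a|,\quad \|(K-hI)_{S\times S}\|_{op}\le C\Delta^2\iota(S) \tag{8}$$
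for all $a$ and $S$. Moreover, whp
$$\operatorname{fr}(S)\le C\operatorname{wt}(S)^{1/3}+n^{-1/3}\qquad\text{for }S\subset\{b_i>0\}. \tag{9}$$
For Algorithm 1, this holds because $y_i$ has bounded density and $b_i\ge|y_i|/2$ whenever $b_i>0$.

**The labels stay near $z_*$.** For Algorithm 1, we have $\|z_0-z_*\|\le C(r_0+\sigma)$ and
$$F_{t+1}-z_*=K(z_t-z_*)-\sigma(I-K)\omega.$$
On the support $S$ of $z_{t+1}-z_*$, we have $|z_{t+1,i}-z_{*,i}|\le2|F_{t+1,i}-z_{*,i}|$. If $\|z_t-z_*\|$ is small, this and (9) show that $\operatorname{fr}(S)$ is small. Since $(I-K)\omega$ is in the span of $\Xi$, (8) then gives
$$\|z_{t+1}-z_*\|\le(h+\tfrac12)\|z_t-z_*\|+\vartheta\sigma, \tag{10}$$
where $\vartheta\to0$ as $r_0,\sigma_0\to0$. As $h\le1/\alpha<1/2$, it follows that $\|z_t-z_*\|\le C(r_0+\sigma)$ for all $t$.

For Algorithm 2, the construction gives, with an error that is $o(1)$ in norm,
$$F(\eta)=(\Delta^2+h)\eta+\Delta\zeta_1+\sqrt h\,g_0+o(1). \tag{11}$$
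So at most a fraction $e^{-\Delta^2/10}$ of the samples have $\eta_iF(\eta)_i\le\Delta^2/2$. If $\|z_t-\eta\|^2\le8e^{-\Delta^2/10}$, then (8) and $\|Kf\|^2\le\|K\|_{op}\langle f,Kf\rangle$ give
$$\|F_{t+1}-F(\eta)\|\le C\Delta\|z_t-\eta\|+o(1). \tag{12}$$
By Chebyshev's inequality, $z_{t+1}$ satisfies the same bound as $z_t$. So does $z_0$, because $\pm\mu$ lie on the correct sides of the initial bisector, at distance at least $0.9\Delta$.

**Part (a).** Let $D(z',z)=\Phi(z')-\Phi(z)-\langle\nabla\Phi(z),z'-z\rangle$. The vector $z_{u+1}$ maximizes $\langle\nabla\Phi(z_u),\cdot\rangle$ over all labelings. Expanding $\Phi(z_t)-\Phi(z_s)$ once in a single step and once in $t-s$ steps therefore gives
$$\sum_{u=s+1}^tD(z_u,z_{u-1})\le D(z_t,z_s). \tag{13}$$
For Algorithm 1, $D(z+f,z)=\langle f,Kf\rangle$. For Algorithm 2, $|\langle f,\mathbf 1\rangle|\le\|f\|^2/2$, so
$$D(z+f,z)=\frac{\langle f,Kf\rangle}{1-m^2}+O(\Delta^2\|f\|^3),$$
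and $m$ varies by at most $W$ on the interval.

Thus (8), (9) and (13) give $W\le2\|z_t-z_s\|^2$ on every interval. This bounds $\sum_u\varepsilon_u$ by $C(r_0+\sigma)^2$ or $Ce^{-\Delta^2/10}$. For $W\ge n^{-1/10}$, the same estimates give $W-\|f\|^2\le C\Delta^2W^{8/7}$. Samples that flip repeatedly contribute at most $\frac32(W-\|f\|^2)\le W^{9/8}$ to $W$. Finally, $\langle f,Kf\rangle\ge hW/4$, and the formulas for $\theta_{t+1}$ give $|\theta_{t+1}-\theta_{s+1}|\ge c\sqrt W$.

**Part (b).** By (a) and (9), the samples that ever differ from $z_*$ form an arbitrarily small fraction. All of $\mathcal D_{T-1}$ vanishes on the other samples, and there $\Xi a$ has norm at least $|a|/2$ by (8). This gives the decomposition and its bounds. The claim on $e_0\in\operatorname{span}\kappa$ also follows from (8).

**Part (c).** Put $\xi=Kf-hf-\gamma GJf$ and use (7). By (8) and (9), $|\Xi^\top f|/n\le CW^{1/2+1/7}$. If all nonzero $b_i$ are at least $1/T$, then also $|\Xi^\top f|/n\le T\|f\|_1\le T^2W$.

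For Algorithm 2, $\chi$ is the increment of $m\Phi$. Since $|m|\le Ce^{-\Delta^2/10}$ and $\Phi$ is $C\Delta^2$-Lipschitz along the trajectory, $|\chi|\le\rho\sqrt W$. For $u\ge2$,
$$0\le\langle r_u,F_u\rangle\le\langle r_u,F_u-F_{u-1}\rangle\le C\Delta^2\sqrt{\varepsilon_u\varepsilon_{u-1}}.$$
Summing the increments of $\Phi$ gives $|\chi|\le C\Delta^2(\varepsilon_s+W)$.

**Part (d).** The fields are bounded in norm, so (b) bounds $A(F_{u+1})$. For Algorithm 2, use (11) and (12), with $\bar v=\sqrt h$. For Algorithm 1, the $G$-coordinates of $A(Kz_*)$ are $(\bar v,0,\dots,0)+o(1)$, where $\bar v=\gamma\langle z_*,e_0\rangle\ge\gamma\sigma/2$. By (10), $\|z_u-z_*\|\le C(\vartheta\sigma+\sqrt{\varepsilon_{u+1}})$, which is at most $\rho\bar v/4$ for small $\vartheta$ and $c_1$. ∎

### A.2 Proof of Lemma 2

**A survival estimate.** Let $\beta$ be a Brownian motion and let $w=t_1<\dots<t_{k+1}=1$. Let $\pi$ be the probability that $X_j:=\beta(t_j)-\sqrt w>0$ for all $j$. We claim that
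$$\pi\ge c\sqrt w,\qquad\text{and}\qquad \pi\ge cw^{1/2-a_\Lambda}\ \text{ if }k\le\Lambda\log(1/w). \tag{14}$$

Put $s_j^2=t_{j+1}-t_j$ and $g(x)=\mathbb E(x+Z)_+/x$. The function $g$ is decreasing and exceeds $\max\{1,1/(3x)\}$. Let $\mathbb Q$ be the chain obtained by weighting the law of $X_1$, and each transition, by the positive part of the new state. Then
$$\pi=\mathbb E(X_1)_+\cdot\mathbb E_{\mathbb Q}\Big[X_{k+1}^{-1}\prod_{j\le k}g(X_j/s_j)\Big].$$
For $x\ge0$ we have $\mathbb E(x+Z)_-^3\le2\,\mathbb E(x+Z)_-$. It follows that $\mathbb E_{\mathbb Q}[X_{j+1}^2\mid X_j]\le X_j^2+3s_j^2$, so $\mathbb E_{\mathbb Q}X_j^2\le3t_j$. The inequalities of Jensen and Markov give
$$\pi\ge c\sqrt w\,\exp\sum_j\phi\big(\log(t_{j+1}/t_j)\big),\qquad \phi(l)=\tfrac12\log g\big(\sqrt{6/(e^l-1)}\big)>0.$$
The ratio $\phi(l)/l$ has a positive lower bound on $l\ge1/(2\Lambda)$. If $k\le\Lambda\log(1/w)$, the logarithmic gaps of at least that size add up to at least $\frac12\log(1/w)$. This proves (14).

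**An independent sample.** Let $(\kappa^*,G^*)$ be an independent copy of a row of $\Xi$, and put $Y_u=(\kappa^*,G^*)\cdot A(F_u)$ with the coefficients held fixed. Fix $\kappa^*$ in a box of constant probability on which $z_*\ge1/2$ and $F_0>0$. For Algorithm 1, take $\zeta\in[1,2]$ and $|\zeta'|,|\omega|\le1$. For Algorithm 2, take $\eta=1$ and all other coordinates in $[-1,1]$.

A sample's field has no memory part until its label differs from $z_*$. By the uniform law, it therefore suffices to bound from below
$$\mathbb P(Y_1,\dots,Y_t>0>Y_{t+1}).$$
For $t=0$, this is at least $c$ by Lemma 1(d), unless $\varepsilon_1>c_1$. In either case $\varepsilon_1\ge c$.

Let $t\ge1$, $w=\varepsilon_t$, $W_u=\varepsilon_u+\dots+\varepsilon_t$, and $L=\log(1/w)+L_0$ with $L_0$ a large constant. Extend $G^*$ to a standard Gaussian process $\mathcal G$ on $(\mathbb R^n,\langle\cdot,\cdot\rangle)$, so that $G^*\cdot Jf=\mathcal G(\Pi f)$.

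Let $r_u'$ be the restriction of $r_u$ to the samples with no flip in $(u,t]$. These vectors have disjoint supports. Hence $-\mathcal G(r'_u+\dots+r'_t)=\beta(W_u')$ for a Brownian motion $\beta$. By Lemma 1(a), $W_u/2\le W'_u\le W_u$, and $W_t'=w$. By Lemma 1(a)–(c),
$$Y_u-Y_{t+1}=\gamma\beta(W_u')+R_u+d_u,\qquad |d_u|\le C\rho^{1/8}\sqrt{W_u}.$$
Here $R$ is a centered Gaussian process with $\operatorname{Var}R_u\le CW_u^{9/8}$ and $\operatorname{Var}(R_u-R_{u'})\le C|W_u-W_{u'}|$. Apply Dudley's bound and Gaussian concentration on each dyadic range of $W_u$. Outside an event of probability $e^{-6L}$, we get $|R_u|\le C\sqrt L\,W_u^{9/16}$ for all $u$.

With $C$ large enough to absorb both errors, put
$$\psi(x)=C\big(\sqrt L\,x^{9/16}+\rho^{1/8}\min\{\sqrt x,\,x/\sqrt w\}\big).$$
Then $I^2:=\int_0^\rho\psi'^2\le C\rho^{1/8}L$. Let $\mathcal E$ be the event that $\beta(W_u')>\sqrt w+\psi(W_u')$ for all $u\le t$. Take $\pi$ as in (14) for the distinct times $W'_u$. The Cameron–Martin formula gives
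$$\mathbb P(\mathcal E)\ge\tfrac\pi2\exp\big(-I\sqrt{2\log(2/\pi)}-I^2/2\big)\ge\tfrac\pi2e^{-C\rho^{1/16}L}.$$
On $\mathcal E$, outside the exceptional event, $Y_u>Y_{t+1}+\gamma\sqrt w$ for all $u\le t$.

It remains to place $Y_{t+1}$ in $(-\gamma\sqrt w,0)$. By Lemma 1(b) and (d), $Y_{t+1}$ is a bounded constant plus centered Gaussians $Y^\parallel+Y^\perp$. Here $Y^\parallel$ is a linear function of the $\beta(W'_u)$, with standard deviation at most $2\rho\bar v$. The variable $Y^\perp$ is independent of them, with standard deviation in $[\bar v/2,2\bar v]$. Outside an event of probability $e^{-6L}$, we have $|Y^\parallel|\le10\rho\bar v\sqrt L$. The conditional density of $Y_{t+1}$ on the interval is then at least $ce^{-C\rho^2L}$. Altogether, for small $\rho$,
$$\mathbb P(Y_1,\dots,Y_t>0>Y_{t+1})\ge c\pi\sqrt w\,e^{-\epsilon L}-2e^{-6L},$$
where $c$ does not depend on $L_0$. Take $L_0$ large and apply (14). ∎

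### A.3 Proof of Lemma 3

Suppose that all the conditions hold. Constants in this proof are universal. The effect we exploit is the overshoot of a discretely monitored walk, familiar from continuity corrections [BGK97].

Discard the part of $u_0$ above $T^2$. Then $|\mu_j-v_j|\le2\delta_1^2$, so $\mu_j\asymp v_j$. Kill each walk when it becomes negative. Let $u_j$ be the density of the survivors after step $j$, and let $o_j(x)$ be the density at $-x$ of the mass killed in that step. Let $O_j$ have density $o_j/\mu_j$. Write $\varphi_R$ for the $N(0,R)$ density, and put $R_j=v_j+\dots+v_{m-1}$. Call $j<m$ *late* if $R_j\le T^{-5}$.

**Step 1: regularity.** The density $o_j(x)=\int\varphi_{v_{j-1}}(x+x')\,u_{j-1}(dx')$ is decreasing, and $O_j$ is stochastically smaller than $\sqrt{v_{j-1}}|Z|$. Let $P$ be the heat semigroup absorbed at zero. Reflection gives
$$u_j=P_{v_{j-1}}u_{j-1}+o_j. \tag{15}$$
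In particular $u_j\ge o_j$, so the ratios $\lambda_j=v_{j+1}/v_j$ satisfy $\lambda_j\ge c\min\{1,\sqrt{\lambda_{j-1}}\}$. Hence $\lambda_j\ge c^2T^{-2^{-j}}$. It follows that $v_j>T^{-3}$ for $j\le\log_2\log T+2$, and that
$$v_{j-1}\le Cv_j,\qquad v_j\le Cv_{j+1}\qquad\text{for late }j. \tag{16}$$

Under the map $u\mapsto u(x)/x$, $P$ becomes the heat flow on radial functions in $\mathbb R^3$, which preserves radially decreasing functions. For $V\ge1$, the formula
$$\frac{P_Vu_0(x)}x=\int2\varphi_V(x')\,e^{-x^2/2V}\,\frac{\sinh(xx'/V)}x\,u_0(dx')$$
shows that this function has logarithmic derivative at most $T^2$. Iterating (15), we find that $e^{-T^2x}u_j(x)/x$ is decreasing for $j\ge1$.

Suppose that $j$ is late or $j=m$, so that $\sqrt{v_{j-1}}\le T^{-2}$. Consider the position, just before step $j$, of a walk killed in that step. In units of $\sqrt{v_{j-1}}$, it is stochastically smaller than the fixed law with density proportional to $xe^x\,\mathbb P(Z>x)$. Consequently
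$$\mathbb P\big(1\le O_j/\sqrt{v_{j-1}}\le2\big)\ge c,\qquad o_m(0)\le C\mu_m/\sqrt{v_{m-1}}\le C\sqrt{\delta_1}. \tag{17}$$

**Step 2: an identity across scales.** Let $f=u_0*\varphi_{R_0}$ be the density at step $m$ without killing. On $[-1,0]$, Mills' ratio gives
$$|f''|\le CT^6\int_{-\infty}^0f\le CT^6\sum_j\mu_j\le CT^7.$$
A path that ends below zero was killed at some step. So for $\ell\ge0$,
$$f(-\ell)=\sum_{1\le j<m}\mu_j\,\mathbb E\varphi_{R_j}(O_j-\ell)+o_m(\ell).$$
Define $k_\ell(R,o)=[\varphi_R(o)-\varphi_R(o-\ell)]/\ell$ and
$$D_j(\ell)=\int_{R_{j+1}}^{R_j}k_\ell(R,0)\,dR-v_j\,\mathbb Ek_\ell(R_j,O_j).$$
We have $D_j(\ell)\ge0$, because $k_\ell(R,0)$ decreases in $R$ and $k_\ell(R,o)\le k_\ell(R,0)$ for $o\ge0$. Also $\int_0^\infty k_\ell(R,0)\,dR=1$, $|k_\ell|\le1/R$ and $R_1\ge1/T$. Expand $(f(0)-f(-\ell))/\ell$ and replace $\mu_j$ by $v_j$. For $0<\ell\le1$, this gives
$$\sum_{1\le j<m}D_j(\ell)=1-f'(0)+O\big(T^7\ell+\sqrt{\delta_1}/\ell\big). \tag{18}$$

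**Step 3: comparing two scales.** Put $\Gamma_j=-v_j\,\mathbb E\varphi'_{R_j}(O_j)\ge0$ and $x_0=\delta_1^{1/3}$. If $R_j\ge x_0$, then $j+1<m$ and $R_{j+1}\ge R_j/(2T)$.

Since $k_\ell(R,o)=\varphi_R'(o)+O(\ell R^{-3/2})$, we have $D_j(\ell)\ge\Gamma_j-C\ell v_jR_j^{-3/2}$. Use this at $\ell=x_0$ for the terms with $R_j\ge x_0$, and use $D_j\ge0$ for the others. At a general $\ell$, the terms with $R_j<x_0$ add up to at most $C\sqrt{x_0}/\ell$. Comparing (18) at the two scales gives
$$\sum_{R_j\ge x_0}\Gamma_j\le\sum_{R_j\ge x_0}D_j(\ell)+C\big(T^7\ell+\delta_1^{1/6}/\ell\big). \tag{19}$$
Over the indices that are not late, $\sum|D_j(\ell)-\Gamma_j|\le CT^{10}\ell$.

Let $\mathcal J$ be the set of late $j$ with $R_j\ge x_0$. For $j\in\mathcal J$, (16) and (17) give
$$R_{j+1}\asymp R_j,\qquad \Gamma_j\asymp v_j\sqrt{v_{j-1}}\,R_j^{-3/2}\le C,\qquad \Gamma_{j+1}\ge c(v_j/R_j)^{3/2}. \tag{20}$$
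Write $\omega(R)=\min\{\ell/\sqrt R,\ \sqrt R/\ell\}$. Differentiating $k_\ell$ shows that
$$|\partial_Rk_\ell(R,0)|\le CR^{-2}\omega(R),\qquad \big|\partial_ok_\ell(R,o)-\varphi_R''(o)\mathbf 1\{R>\ell^2\}\big|\le CR^{-3/2}\omega(R).$$
Adding and subtracting $v_jk_\ell(R_j,0)$ in $D_j(\ell)$, we obtain
$$D_j(\ell)\le\Gamma_j\mathbf 1\{R_j>\ell^2\}+C(\Gamma_j+\Gamma_{j+1})\,\omega(R_j).$$
Substitute this into (19) and shift the index. For a universal $C_0\ge1$ that does not depend on $C_1$,
$$\sum_{j\in\mathcal J:\,R_j\le\ell^2}\Gamma_j\le C_0\sum_{j\in\mathcal J}\Gamma_j\,\omega(R_j)+C\big(T^{10}\ell+\delta_1^{1/6}/\ell\big). \tag{21}$$

**Step 4: averaging over $\ell$.** Choose
$$a=\frac1{6C_0},\qquad \ell_2=T^{-11},\qquad \ell_1=\ell_2T^{-2/a},\qquad C_1=6(12+2/a).$$
The last term of (21) is then at most $C/T$ on $[\ell_1,\ell_2]$. Put
$$\Sigma=\sum_{j\in\mathcal J}\Gamma_j\min\{1,\ \ell_1/\sqrt{R_j}\}^a.$$
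Integrate (21) over $[\ell_1,\ell_2]$ against $a\ell_1^a\ell^{-a-1}\,d\ell$. Since $\sum_{\mathcal J}\Gamma_j\le CT$ and $(\ell_1/\ell_2)^a=T^{-2}$, we get
$$\Sigma-C/T\le3C_0a\,\Sigma+C/T.$$
Hence $\Sigma\le C/T$.

On the other hand, start at the first $j$ with $R_j\le\ell_1^2=T^2x_0$, and continue until $R_j$ has halved. By (20), these indices and their successors lie in $\mathcal J$. There are at most $T$ of them, and they satisfy $\sum v_j/R_j\ge1/2$. By (20) and Hölder's inequality,
$$\Sigma\ge c\sum(v_j/R_j)^{3/2}\ge cT^{-1/2}.$$
For large $T$, this is a contradiction. ∎
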